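# From pseudoconvex to convex functions via a radial companion of the Charnes-Cooper transformation

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f$ be a pseudoconvex $C^2$ function on an open convex subset of $\mathbb R^n$, with minimum value $0$ at the origin. We prove that $Tf(x)=\int_0^1 f(sx)s^{-2}\,ds$ is convex. The map $T$ is linear and injective, and it turns the Charnes-Cooper transformation into the perspective of convex analysis. A version with an arbitrary base point characterizes pseudoconvex $C^2$ functions, with or without a minimum point, by a matrix inequality with an explicit multiplier. For smooth $f$, convexity of $Tf$ also characterizes the sums of pseudoconvex functions minimized at the origin, near each segment issuing from it and up to an arbitrarily small quadratic term. For $n\ge2$ we classify the linear maps on polynomials without constant and linear terms which commute with linear changes of variables and preserve pseudoconvexity on all open convex neighbourhoods of the origin. They are the positive multiples of dilations of ratio at most one and the mixtures of such dilates of $T$. As an application, a nonnegative quasiconvex polynomial $f_2+\dots+f_d$ becomes convex when each homogeneous component $f_k$ is divided by $k-1$.

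**Keywords** Pseudoconvexity, Fractional Programming, Charnes-Cooper transformation, Convex polynomials.

**AMS Math. Subj. Class.** 26B25, 90C26, 90C32

## 1 Introduction

Many objective functions of fractional programming are pseudoconvex without being convex, and a long-standing aim of the theory is to relate such functions to convex ones. The classical device is an increasing change of scale, which does not always exist, as de Finetti [12] and Fenchel [13] showed. The corresponding second order condition asks that $H+\rho\nabla f\nabla f^T$ be positive semidefinite, where $H$ is the Hessian. With a continuous multiplier $\rho$ this is sufficient for pseudoconvexity [4, 16], but it can fail even for a linear fractional function. Moreover, pseudoconvexity is not preserved by addition, and it puts severe restrictions on the terms of a separable sum [11].

Another device is the Charnes-Cooper transformation [10], which acts linearly on functions and preserves pseudoconvexity [7]. Carosi and Martein [8] use it to reduce the sum of a quadratic fractional function and a linear one to the class characterized in [6]. They also reduce the ratio between a quadratic form and the cube of an affine function to a cubic polynomial, which then needs a separate analysis. Their approach raises a general question. Are there other linear transformations which preserve pseudoconvexity, and does one of them lead directly to convex functions?

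We show that the answer is positive once a minimum point is fixed. If $f$ is pseudoconvex of class $C^2$, with minimum value $0$ at the origin, then
$$g(x)=\int_0^1\frac{f(sx)}{s^2}\,ds$$
is convex and $f(x)=x^T\nabla g(x)-g(x)$. A logarithmic correction extends the construction to any base point. It follows that a $C^2$ function on an open convex set is pseudoconvex if and only if
$$\int_0^1H\big(z+s(x-z)\big)\,ds+\frac{\nabla f(z)\nabla f(z)^T}{\nabla f(z)^T(x-z)}$$
is positive semidefinite whenever the denominator is positive, and the integral alone is positive semidefinite whenever $\nabla f(z)=0$ (Theorem 3). Thus the classical sufficient condition becomes necessary as well, with an explicit multiplier, when the Hessian is averaged along segments. This is a structural result rather than a fast test: recognizing pseudoconvexity is NP-hard already for quartic polynomials [1].

We then prove two converse statements. For smooth functions, convexity of $g$ describes the sums of pseudoconvex functions with a common minimum point, near each segment issuing from that point and up to an arbitrarily small quadratic term (Theorem 5). The restriction to segments cannot be removed. Furthermore, for polynomials in at least two variables with a critical zero at the origin, and among maps commuting with linear changes of variables, dilations and the new transformation account for all linear maps preserving pseudoconvexity (Theorem 6). We end with closed forms for polynomials and for ratios between a polynomial and a sufficiently high integer power of an affine function.

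The closest earlier result known to us is the convexity of quasiconvex *homogeneous* polynomials of even degree [1]. Like our proof, it rests on the convexity of the gauge of a convex set, and our theorem removes the homogeneity. Kurdyka and Spodzieja [15] convexify suitable positive polynomials through a factor $(1+\|x\|^2)^N$, with $N$ depending on the polynomial, whereas our map is fixed and keeps the degree. Convexification by changes of variables is discussed in [9, 14]. Three ideas from other fields have guided us: Ball's radial integrals of log-concave functions [5], Alexander's correspondence between starlike and convex holomorphic maps [2], and the multiplier sequences of Pólya and Schur [17].

## 2 Notation and preliminary results

We adopt the following notation.

- $C\subseteq\mathbb R^n$ is a nonempty open convex set, and $t_+=\max\{t,0\}$.
- $A\succeq0$ means that the symmetric matrix $A$ is positive semidefinite.
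- $e=(1,0,\dots,0)^T$ and $J=\operatorname{diag}(0,1,\dots,1)$.
- $H$ is the Hessian of $f$, and $\overline H(z,x)=\int_0^1H(z+s(x-z))\,ds$ is its *mean Hessian*.
- If $0\in C$, then $V(C)$ is the space of $C^2$ functions on $C$ with $f(0)=0$ and $\nabla f(0)=0$.

Note that
$$\nabla f(x)-\nabla f(z)=\overline H(z,x)(x-z).\tag{1}$$

**Definition 1.** *A function is quasiconvex if its sublevel sets are convex. A differentiable function $f$ is pseudoconvex on $C$ if, for $x,z\in C$, the inequality $\nabla f(z)^T(x-z)\ge0$ implies $f(x)\ge f(z)$.*

We need the following standard facts (see [3] for the first three).

- **(P1)** A pseudoconvex function is quasiconvex, and its critical points are global minimum points.
- **(P2)** A quasiconvex function is nondecreasing along every segment issuing from a global minimum point.
- **(P3)** A $C^2$ function is pseudoconvex on $C$ if and only if $t\mapsto f(x+tv)$ has a local minimum at $0$ whenever $x\in C$ and $\nabla f(x)^Tv=0$. Hence the inequality $v^TH(x)v\ge0$ for all such $x$ and $v\neq0$ is necessary, and the strict inequality is sufficient.
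- **(P4)** (Hausdorff, see [19]) A linear functional on univariate real polynomials which is nonnegative on those that are positive on $[0,1]$ is the integral with respect to a finite nonnegative measure on $[0,1]$.

With the base point at the origin and the denominator normalized to $\ell(x)=1+b^Tx$, the Charnes-Cooper transformation is
$$y(x)=\frac{x}{\ell(x)}.\tag{2}$$
It maps open convex subsets of $\{\ell>0\}$ onto open convex sets.

Let $f$ be of class $C^2$ on $C$ and let $z\in C$. Put $l_z(x)=\nabla f(z)^T(x-z)$ and
$$C_z=\{x\in C:l_z(x)>0\}\ \text{ if }\nabla f(z)\ne0,\qquad C_z=C\ \text{ if }\nabla f(z)=0.$$

**Definition 2.** *The radial transform of $f$ at $z$ is the function defined on $C_z$ by*
$$T_zf(x)=l_z(x)\log l_z(x)+\int_0^1\frac{f(z+s(x-z))-f(z)-s\,l_z(x)}{s^2}\,ds,\tag{3}$$
*where $0\log0=0$. We write $T$ for $T_0$.*

On $V(C)$ this is the linear map $Tf(x)=\int_0^1f(sx)s^{-2}ds$. Its formal properties do not depend on any convexity assumption.

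**Theorem 1.** *Let $f$ be of class $C^2$ on $C$ and let $g=T_zf$.*

*i) $g$ is of class $C^2$ on $C_z$ and*
$$\nabla^2g(x)=\overline H(z,x)+\frac{\nabla f(z)\nabla f(z)^T}{l_z(x)},\tag{4}$$
*where the last term is omitted if $\nabla f(z)=0$.*

*ii) $f(x)-f(z)=(x-z)^T\nabla g(x)-g(x)$ on $C_z$.*

*iii) If $0\in C\subseteq\{\ell>0\}$ and $f(x)=\psi(y(x))$ with $y$ as in (2), then*
$$Tf(x)=\ell(x)\,(T\psi)\Big(\frac{x}{\ell(x)}\Big),\qquad x\in C_0.\tag{5}$$

*Proof.* We may assume $z=0$ and $f(0)=0$. Write $l=l_0$.

i) The integrand in (3) has gradient $(\nabla f(sx)-\nabla f(0))/s$ and Hessian $H(sx)$ with respect to $x$. All three are continuous in $x$, and bounded for $0<s\le1$ and $x$ in a compact subset of $C$. So we may differentiate twice under the integral. The last term of (4) is the Hessian of $l\log l$.

ii) For $t$ near $1$,
$$g(tx)=t\,l(x)\log\big(t\,l(x)\big)+t\int_0^t\frac{f(sx)-s\,l(x)}{s^2}\,ds.$$
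The derivative at $t=1$ is $g(x)+f(x)$.

iii) Formula (3) can be written as
$$Tf(x)=\lim_{\delta\downarrow0}\Big[\int_\delta^1\frac{f(sx)}{s^2}\,ds+l(x)\log\big(\delta\, l(x)\big)\Big].\tag{6}$$
Put $\sigma(s)=s\ell(x)/\ell(sx)$. Then $y(sx)=\sigma(s)y(x)$, $\sigma(1)=1$ and $ds/s^2=\ell(x)\,d\sigma/\sigma^2$. Moreover $\nabla\psi(0)=\nabla f(0)$, $l(x)=\ell(x)\,l(y(x))$, and
$$\delta\,l(x)=\ell(\delta x)\,\sigma(\delta)\,l(y(x)).$$
Since $\ell(\delta x)\to1$, substitution in (6) gives (5). ∎

The next lemma constructs pseudoconvex functions near a segment. For a $C^2$ function $f$ defined near $[0,e]$, with $\nabla f(0)=0$, put $M_f(r)=\overline H(0,re)$. Since $rM_f(r)=\int_0^rH(te)\,dt$, we have
$$\nabla f(re)=rM_f(r)e,\qquad H(re)=\big(rM_f(r)\big)'.\tag{7}$$

**Lemma 1.** *i) Let $M$ be a $C^\infty$ symmetric matrix function on a neighbourhood of $[0,1]$. There is a $C^\infty$ function $f$ near $[0,e]$ with $f(0)=0$, $\nabla f(0)=0$ and $M_f=M$. If $M$ is polynomial, $f$ can be taken polynomial.*

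*ii) Let $f$ be of class $C^2$ near $[0,e]$, with $\nabla f(0)=0$. Suppose that $M_f=ww^T+\eta J$ on $[0,1]$, where $\eta>0$ and $w$ is a $C^1$ vector function with first component $w_1>0$. Then $f$ is pseudoconvex on an open convex neighbourhood of $[0,e]$.*

*Proof.* i) Put $N(r)=rM(r)$ and
$$f(x)=\int_0^{x_1}N_{11}(t)\,dt+\sum_{i\ge2}N_{1i}(x_1)x_i+\frac12\sum_{i,j\ge2}N'_{ij}(x_1)x_ix_j.$$
Then $f(0)=0$, $\nabla f(0)=0$ and $H(re)=N'(r)$, so that $M_f=M$.

ii) Let $U$ be the set of points $x$ such that $v^TH(x)v>0$ for all unit vectors $v$ orthogonal to $\nabla f(x)$. It is open, because the unit sphere is compact. It contains $0$, since $H(0)=w(0)w(0)^T+\eta J$ is positive definite. For $0<r\le1$, (7) gives
$$\nabla f(re)=rw_1w,\qquad H(re)=ww^T+r\big(w'w^T+w(w')^T\big)+\eta J.$$
A unit vector $v$ orthogonal to $w$ is not a multiple of $e$, so $v^TH(re)v=\eta\,v^TJv>0$. Thus $U$ contains $[0,e]$, and hence an open convex neighbourhood of it. The conclusion follows from (P3). ∎

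## 3 Convex functions associated with pseudoconvex ones

### 3.1 Convexity of the radial transform

We begin with a necessary condition for quasiconvexity which requires no regularity.

**Theorem 2.** *Let $0\in C$ and let $f:C\to[0,+\infty)$ be quasiconvex, with $f(0)=0$. Then*
$$x\longmapsto\int_0^1\frac{f(sx)}{s^2}\,ds$$
*is a convex function from $C$ to $[0,+\infty]$.*

*Proof.* For $\alpha>0$ the set $K_\alpha=\{x\in C:f(x)\le\alpha\}$ is convex and contains the origin. Its gauge
$$\gamma_\alpha(x)=\inf\{t>0:x\in tK_\alpha\}\in[0,+\infty]$$
is therefore convex [18]. Let $x\in C$ and $0<s\le1$. We have $f(sx)\le\alpha$ if $s\gamma_\alpha(x)<1$, and $f(sx)>\alpha$ if $s\gamma_\alpha(x)>1$. Hence
$$\int_0^1\mathbf 1_{\{f(sx)>\alpha\}}\,\frac{ds}{s^2}=\big(\gamma_\alpha(x)-1\big)_+.$$
The function $s\mapsto f(sx)$ is monotone by (P2), so it is measurable. Integrating over $\alpha$ and using Tonelli's theorem, we obtain
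$$\int_0^1\frac{f(sx)}{s^2}\,ds=\int_0^\infty\big(\gamma_\alpha(x)-1\big)_+\,d\alpha.$$
For each $\alpha$ the integrand on the right is convex in $x$, and so is the integral. ∎

Letting the base point vary, we reach a complete characterization.

**Theorem 3.** *For a $C^2$ function $f$ on $C$ the following conditions are equivalent:*

*a) $f$ is pseudoconvex on $C$;*

*b) for every $z\in C$, the function $T_zf$ is convex on $C_z$;*

*c) for all $z,x\in C$,*
$$\overline H(z,x)+\frac{\nabla f(z)\nabla f(z)^T}{\nabla f(z)^T(x-z)}\succeq0\quad\text{if }\nabla f(z)^T(x-z)>0,$$
*and $\overline H(z,x)\succeq0$ if $\nabla f(z)=0$.*

*Proof.* Conditions b) and c) are equivalent by (4).

a) $\Rightarrow$ b). Assume $z=0$ and $f(0)=0$. If $\nabla f(0)=0$, apply (P1) and Theorem 2.

Let $\nabla f(0)\neq0$. For $\varepsilon>0$ the function $(f-\varepsilon)_+$ satisfies the assumptions of Theorem 2 and vanishes near the origin. Since $l_0$ is linear, the function
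$$G_\varepsilon(x)=\int_0^1\frac{(f(sx)-\varepsilon)_+}{s^2}\,ds+(1+\log\varepsilon)\,l_0(x)$$
is finite and convex on $C$.

Fix $x\in C_0$ and put $\varphi(s)=f(sx)$ and $l=l_0(x)=\varphi'(0)>0$. Pseudoconvexity gives $\varphi\ge0$ on $[0,1]$, so $\varphi$ is nondecreasing there by (P2). For small $\varepsilon$ the equation $\varphi(s)=\varepsilon$ has a solution $s_\varepsilon>0$, with $s_\varepsilon\to0$ and $\varepsilon/s_\varepsilon\to l$. Writing $\varphi-\varepsilon=(\varphi-sl)+sl-\varepsilon$ on $[s_\varepsilon,1]$, we get
$$G_\varepsilon(x)=\int_{s_\varepsilon}^1\frac{\varphi(s)-sl}{s^2}\,ds+l\log\frac{\varepsilon}{s_\varepsilon}+\Big(l-\frac{\varepsilon}{s_\varepsilon}\Big)+\varepsilon.$$
This tends to $Tf(x)$ as $\varepsilon\downarrow0$. Thus $Tf$ is a pointwise limit of convex functions on $C_0$.

c) $\Rightarrow$ a). Let $z,z+h\in C$ and $\nabla f(z)^Th=0$. We claim that $h^T\overline H(z,z+h)h\ge0$. This is immediate if $\nabla f(z)=0$. Otherwise $x_\delta=z+h+\delta\nabla f(z)$ belongs to $C_z$ for small $\delta>0$. The rank one term in c) vanishes on $h$, so $h^T\overline H(z,x_\delta)h\ge0$, and the claim follows as $\delta\downarrow0$.

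By (1), the claim says that $\nabla f(z+h)^Th\ge0$. Take $h=tv$ with $\nabla f(z)^Tv=0$. Then $\varphi(t)=f(z+tv)$ satisfies $t\varphi'(t)\ge0$, so it has a minimum at $0$. By (P3), $f$ is pseudoconvex. ∎

The first of the following examples shows that the averaging is needed. The second shows that the multiplier is sharp.

*Example 1.* The pseudoconvex function of [8, Example 1] is
$$f(x)=\frac{x_1^2-x_2^2}{2-x_1+x_2}+x_1+x_2=\frac ut,\qquad u=x_1+x_2,\quad t=1+\frac{x_2-x_1}2>0.$$
In the coordinates $(u,t)$, the vector $v=(u,t)^T$ satisfies $\nabla f^Tv=0$ and $Hv=-\nabla f\ne0$. For every $\rho$, the matrix $A=H+\rho\nabla f\nabla f^T$ then satisfies $v^TAv=0$ and $Av\neq0$, so it is not positive semidefinite. On the other hand, (5) gives $Tf=u\log(u/t)$ for $u>0$, which is the convex relative entropy function.

*Example 2.* The function $f(x)=-x_1x_2$ is pseudoconvex on the open positive quadrant. For $z=(1,1)^T$, the function $l_z(x)=2-x_1-x_2$ takes all values in $(0,2)$ on $C_z$. If the rank one term in c) is multiplied by a constant $\theta<1$, the resulting matrix has the eigenvalue $2\theta/l_z(x)-1$. This is negative for $x$ near the origin.

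When a minimum point is known, one base point is enough to characterize quasiconvexity.

**Corollary 1.** *A function $f\in V(C)$ is nonnegative and quasiconvex if and only if $T(f^N)$ is convex on $C$ for every integer $N\ge1$. In this case $f=\lim_{N}\big(T(f^N)\big)^{1/N}$ pointwise.*

*Proof.* Necessity follows from Theorem 2. Conversely, the case $N=1$ gives $x^T\nabla f(x)=x^T\overline H(0,x)x\ge0$. So $f$ is nonnegative and nondecreasing along rays, and for $0<\sigma<1$ and $N\ge2$,
$$(1-\sigma)f(\sigma x)^N\le T(f^N)(x)\le f(x)^{N-1}\,Tf(x).$$
Taking $N$-th roots, and letting first $N\to\infty$ and then $\sigma\to1$, we obtain the limit formula. Roots of nonnegative convex functions are quasiconvex, and so are their pointwise limits. ∎

The radial transform also provides an explicit change of variables in which $f$ itself is convex, with no change of scale.

**Theorem 4.** *Let $f\in V(C)$ and suppose that $g=Tf$ is convex, as it is when $f$ is pseudoconvex. Put*
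$$\Phi(x)=\nabla g(x)=\int_0^1\nabla f(sx)\,\frac{ds}s,\qquad g^*(y)=\sup_{x\in C}\big(y^Tx-g(x)\big).$$
*Then $g^*$ is convex and $f=g^*\circ\Phi$. If moreover $f$ has compact sublevel sets and is constant on no segment, then $\Phi$ is a homeomorphism from $C$ onto the convex set $\{y:g^*(y)<\sup_Cf\}$.*

*Proof.* The function $g^*$ is a supremum of affine functions. Since $g$ is convex, $g^*(\nabla g(x))=x^T\nabla g(x)-g(x)$, and this equals $f(x)$ by Theorem 1.

Now make the additional assumptions. The set where $\Phi$ takes a given value $y$ is convex, being the set of minimum points of $g(x)-y^Tx$, and $f$ is constant on it. Hence $\Phi$ is injective. By invariance of domain it is a homeomorphism onto its image. Since $C$ is not compact, $\sup_Cf$ is not attained, and so $g^*<\sup_Cf$ on $\Phi(C)$.

Conversely, let $g^*(y)<\alpha<\sup_Cf$. Then $\alpha>0$, because $g(0)=0$. The set $K=\{f\le\alpha\}$ is compact. It is star-shaped about $0$, because $x^T\nabla f(x)=x^T\nabla^2g(x)x\ge0$. Let $\bar x$ maximize $y^Tx-g(x)$ on $K$. Comparison with the points $s\bar x$, $s<1$, gives $y^T\bar x\ge\bar x^T\nabla g(\bar x)$. Therefore
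$$f(\bar x)\le y^T\bar x-g(\bar x)\le g^*(y)<\alpha.$$
Thus $\bar x$ is interior to $K$, and $y=\Phi(\bar x)$. ∎

### 3.2 Sums of pseudoconvex functions with a common minimum point

Since $T$ is linear on $V(C)$, convexity of $Tf$ survives addition, although pseudoconvexity of $f$ does not. We now prove that near a segment issuing from the minimum point there is essentially no other restriction on such sums.

**Theorem 5.** *For $f\in V(C)$ of class $C^\infty$ the following conditions are equivalent:*

*a) $Tf$ is convex on $C$;*

*b) for every $\bar x\in C$ and $\varepsilon>0$ there is an open convex set $U$, with $[0,\bar x]\subset U\subseteq C$, on which $f(x)+\varepsilon\|x\|^2$ is the sum of $n$ pseudoconvex functions of $V(U)$;*

*c) the same holds with any finite number of nonnegative quasiconvex functions of $V(U)$ as summands.*

*If the Hessian of $Tf$ is positive definite on $C$, then b) holds also with $\varepsilon=0$.*

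*Proof.* Put $F(x)=f(x)+\varepsilon\|x\|^2$. The implication b) $\Rightarrow$ c) follows from (P1).

c) $\Rightarrow$ a). By Theorem 2 and linearity, $TF$ is convex on $U$. Hence $\nabla^2Tf(\bar x)+2\varepsilon I\succeq0$. It remains to let $\varepsilon\downarrow0$.

a) $\Rightarrow$ b). We use only that the Hessian of $TF$ is positive definite, which also proves the last assertion. If $\bar x=0$, then $F$ is convex near $0$ and we split it into $n$ equal parts. Otherwise we may assume $\bar x=e$, after a linear change of variables.

Choose $\eta>0$ such that $M_F(r)-n\eta J$ is positive definite on a neighbourhood of $[0,1]$. Consider its Cholesky factorization
$$M_F(r)-n\eta J=L(r)L(r)^T,$$
where $L$ is lower triangular, has positive diagonal and is of class $C^\infty$. Let $O$ be a constant orthogonal matrix with first row $n^{-1/2}(1,\dots,1)$, and let $w^1(r),\dots,w^n(r)$ be the columns of $L(r)O$. Each of them has first component $n^{-1/2}L_{11}(r)>0$, and
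$$M_F=\sum_{j=1}^n\big(w^j(w^j)^T+\eta J\big).$$
For $j<n$, Lemma 1 i) gives a function $f_j$, vanishing at $0$ together with its gradient, such that $M_{f_j}=w^j(w^j)^T+\eta J$. By linearity, $f_n=F-\sum_{j<n}f_j$ has the same properties for $j=n$. By Lemma 1 ii), all the $f_j$ are pseudoconvex on a common open convex neighbourhood of $[0,e]$. ∎

The following examples show that the number $n$ cannot be lowered and that $U$ cannot be replaced by $C$.

*Example 3.* Let $f(x)=\frac32\|x\|^2-\frac23x_1^3-2x_1\sum_{i\ge2}x_i^2$. Then $H(re)=(3-4r)I$ and $M_f(r)=(3-2r)I$, so $Tf$ is convex near $[0,e]$. For $\varepsilon<\frac12$ the Hessian of $f+\varepsilon\|x\|^2$ at $e$ is negative definite. This is impossible for a sum of fewer than $n$ pseudoconvex $C^2$ functions: apply (P3) to a nonzero vector orthogonal to all their gradients.

*Example 4.* On $\mathbb R^2$ let
$$g(x)=\log\frac{4\exp(3x_1)+4\exp(3x_2)+\exp(2x_1+2x_2)}9,\qquad f(x)=x^T\nabla g(x)-g(x).$$
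Then $f\in V(\mathbb R^2)$. Since $f(sx)/s^2$ is the derivative of $g(sx)/s$, the function $Tf(x)=g(x)-\nabla g(0)^Tx$ is convex.

Every sum $F$ of nonnegative quasiconvex functions on $\mathbb R^2$ satisfies $F(t/2,t/2)\le F(t,0)+F(0,t)$. For $F=f$ and $t\to+\infty$, the left side tends to $\log9$ and the right side to $2\log(9/4)<\log 9$. So the inequality fails for $f$ at some $t$, and hence also for $f+\varepsilon\|x\|^2$ with small $\varepsilon$.

### 3.3 Linear transformations preserving pseudoconvexity

Let $\mathcal P$ be the space of real polynomials in $n$ variables without constant and linear terms. We write $f=\sum_{k\ge2}f_k$, with $f_k$ homogeneous of degree $k$, so that
$$Tf=\sum_{k\ge2}\frac{f_k}{k-1}.\tag{8}$$
For $0<s\le1$ put $D_sf(x)=s^{-2}f(sx)$, and let $D_0f(x)=\frac12x^TH(0)x$ be the limit as $s\downarrow0$.

We say that $S:\mathcal P\to\mathcal P$ *preserves pseudoconvexity* if, for every open convex set $C$ containing $0$, $Sf$ is pseudoconvex on $C$ whenever $f$ is.

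**Theorem 6.** *Let $n\ge2$ and let $S:\mathcal P\to\mathcal P$ be linear, with $S(f\circ B)=(Sf)\circ B$ for every nonsingular matrix $B$. Then $S$ preserves pseudoconvexity if and only if it has one of the following forms:*

*a) $S=cD_\lambda$, with $c>0$ and $0<\lambda\le1$;*

*b) $S=\int_{[0,1]}D_sT\,d\nu(s)$, with $\nu$ a finite nonnegative measure.*

*In case b), $Sf$ is convex on $C$ whenever $0\in C$ and $f$ is pseudoconvex on $C$.*

*Proof.* $\Longleftarrow$ We have $sC\subseteq C$ for $0<s\le1$. Hence $D_s$ preserves both pseudoconvexity and convexity on $C$, and $D_0$ preserves convexity by passage to the limit. It remains to apply Theorem 3.

$\Longrightarrow$ We proceed in three steps.

*Step 1: $S$ multiplies each homogeneous component by a constant.* The map $S$ is continuous on the polynomials of any bounded degree, so the commutation rule extends to singular matrices. Taking $B=tI$ shows that $q=S(x_1^k)$ is homogeneous of degree $k$. Taking $B=ea^T$ gives $S\big((a^Tx)^k\big)=q(e)(a^Tx)^k$. These powers span the forms of degree $k$. Hence $Sf=\sum_km_kf_k$ for suitable numbers $m_k$.

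*Step 2: $S$ is a mixture of dilations.* Let $R(s)=\sum_jR_js^j$ be a polynomial which is positive on $[0,1]$. The polynomial $f(x)=\int_0^{x_1}sR(s)\,ds$ is pseudoconvex on a slab $-\delta<x_1<1+\delta$, and so is $Sf$. Since $0$ is a critical point of $Sf$, (P1) and (P2) give
$$0\le\nabla(Sf)(e)^Te=\sum_jm_{j+2}R_j.$$
By (P4) there is a finite nonnegative measure $\mu$ on $[0,1]$ with $m_k=\int s^{k-2}d\mu$. In other words, $S=\int D_s\,d\mu(s)$.

If the support of $\mu$ is a single point $\lambda>0$, we are in case a). If it is empty or equal to $\{0\}$, we are in case b) with $\nu=\mu$. We may therefore assume that it contains two distinct points $s_1,s_2$.

*Step 3: for every polynomial $R$ which is positive on $[0,1]$,*
$$\int\big(sR(s)\big)'\,d\mu(s)\ge0.\tag{9}$$
Suppose that (9) fails for some $R$. For $u\in C^1[0,1]$ put
$$Q(u)=\int(su^2)'\,d\mu=\int u\,(u+2su')\,d\mu.$$
Choose smooth functions $\chi_1,\chi_2\ge0$ with $\chi_1^2+\chi_2^2=1$ and $\chi_i(s_i)=0$, and put $u_i=\chi_i\sqrt R$. Then $Q(u_1)+Q(u_2)<0$, say $Q(u_1)<0$.

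The second expression for $Q$ shows that $u_1$ is positive somewhere on the support of $\mu$, while $u_1(s_1)=0$. Subtract a small positive constant from $u_1$ and approximate the result in the $C^1$ norm. This gives a polynomial $u$ with $Q(u)<0$ which takes both signs on the support of $\mu$.

By the Weierstrass theorem, $\int w_1u\,d\mu$ takes both signs as $w_1$ ranges over the polynomials positive on $[0,1]$. These form a convex set, so we can choose one with $\int w_1u\,d\mu=0$.

Put $w=(w_1,u,0,\dots,0)^T$ and choose $\eta>0$ with $Q(u)+\eta\,\mu([0,1])<0$. By Lemma 1 there is $f\in\mathcal P$, pseudoconvex on an open convex neighbourhood of $[0,e]$, with $M_f=ww^T+\eta J$. By (7),
$$\nabla(Sf)(e)=\int M_f(s)e\,d\mu(s),\qquad\nabla^2(Sf)(e)=\int\big(sM_f(s)\big)'\,d\mu(s).$$
Consequently
$$\frac{\partial (Sf)}{\partial x_2}(e)=\int w_1u\,d\mu=0,\qquad\frac{\partial^2(Sf)}{\partial x_2^2}(e)=Q(u)+\eta\,\mu([0,1])<0.$$
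By (P3) this contradicts the pseudoconvexity of $Sf$, and (9) is proved.

Finally, apply (P4) to the functional in (9). We obtain a finite nonnegative measure $\nu$ on $[0,1]$ with $(k-1)m_k=\int s^{k-2}d\nu$ for all $k\ge2$. In view of (8), this is b). ∎

*Remark 1.* The maps in b) are defined on all of $V(C)$, and the Charnes-Cooper rule (5) singles out the multiples of $T$ among them. Take $\psi(y)=y_1^2$ and $\ell(x)=1+x_1$, so that $Tf=x_1^2/(1+x_1)$. Rule (5) for $S$ then reads
$$\int\frac{d\nu(s)}{1+sx_1}=\frac{\nu([0,1])}{1+x_1}.$$
For $x_1>0$ this forces $\nu$ to be concentrated at $s=1$.

*Remark 2.* A base point is indispensable. Let $C$ be bounded, and suppose that a linear map sends *all* polynomials pseudoconvex on $C$ to convex functions. The constants, the functions $\pm a^Tx$ and, for large $K$, the functions $\pm\big((a^Tx)^k+Ka^Tx\big)$ are pseudoconvex on $C$. Their images are both convex and concave. Since they span all polynomials, the map takes only affine values.

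### 3.4 Polynomials and ratios between a polynomial and a power of an affine function

We first deal with polynomials and then pass to ratios by means of (2). Recall that the Gauss-Legendre rule on $[0,1]$ with $N$ nodes is exact up to degree $2N-1$. Its weights are positive, and its nodes lie in $(0,1)$ and are symmetric about $\frac12$ [20]. Let $\xi_d$ be the smallest node for $N=\lceil d/2\rceil$, and put $\kappa_d=(1-\xi_d)/\xi_d$. For instance, $\kappa_4=2+\sqrt3$.

**Theorem 7.** *Let $0\in C$ and let the polynomial $f=f_2+\dots+f_d$ be nonnegative and quasiconvex on $C$. Put*
$$g=f_2+\frac{f_3}2+\dots+\frac{f_d}{d-1}.$$

*i) $g$ is convex on $C$.*

*ii) $g(x)=\sum_j\omega_js_j^{-2}f(s_jx)$, where $s_j$ and $\omega_j$ are the nodes and weights of the rule with $\lfloor d/2\rfloor$ nodes.*

*iii) $\kappa_d^{-1}f\le g\le\kappa_df$ on $C$, whatever the number of variables.*

*iv) If $C=\mathbb R^n$ and $f$ is constant on no line, then the polynomial map $\nabla g$ is a homeomorphism of $\mathbb R^n$ and $f\circ(\nabla g)^{-1}$ is convex.*

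*Proof.* i) This follows from (8) and Theorem 2.

ii) The integrand $s^{-2}f(sx)$ is a polynomial in $s$ of degree at most $d-2\le2\lfloor d/2\rfloor-1$.

iii) Fix $x\in C$ and put $R(s)=\sum_kkf_k(x)s^{k-2}$. Since $sR(s)$ is the derivative of $f(sx)$, (P2) gives $R\ge0$ on $[0,1]$. Moreover
$$f(x)=\int_0^1sR(s)\,ds,\qquad g(x)=\int_0^1(1-s)R(s)\,ds.$$
The rule with $\lceil d/2\rceil$ nodes is exact for both integrals. At each of its nodes, $(1-s)/s$ lies between $\kappa_d^{-1}$ and $\kappa_d$.

iv) Being a polynomial, $f$ is constant on no segment. On every ray from the origin, $f$ and $g$ are nonzero nonnegative polynomials without constant and linear terms. So $f$ and all the functions $g(x)-y^Tx$ tend to $+\infty$ along each such ray. A closed convex set which contains the origin but no ray from it is compact. Hence $f$ has compact sublevel sets, and $g(x)-y^Tx$ attains its minimum for every $y$. Thus $\nabla g$ is onto, and Theorem 4 applies. ∎

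*Remark 3.* For $d=3$, part ii) reads $g(x)=4f(x/2)$. Thus a quasiconvex cubic on $C$ with a minimum point at the origin is convex on $\frac12C$.

This explains the condition $a_0\ge0$ found in [8, Theorem 4] for the product $\frac12x^TAx\,(a^Tx-a_0)$ on the halfspace $a^Tx>a_0$, where $A$ is a nonzero symmetric matrix and $a\ne0$. If $a_0<0$, pseudoconvexity would force convexity on $a^Tx>a_0/2$. But along a line $x=tv$ with $a^Tv=1$ and $v^TAv\ne0$, the second derivative changes sign at $t=a_0/3>a_0/2$.

For $d=4$ and $C=\mathbb R^n$, parts i) and ii) say that $f(x)+(2+\sqrt3)^2f\big((2-\sqrt3)x\big)$ is convex.

Consider finally the function
$$f(x)=\frac{P(x)}{(b^Tx+b_0)^p},\tag{10}$$
where $P$ is a polynomial and $p\ge\deg P$ is a positive integer, on an open convex set $C$ where $b^Tx+b_0>0$. This class contains the ratios between a quadratic function and the cube of an affine one. For $z\in C$ put
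$$c=\frac b{b^Tz+b_0},\qquad\ell_z(x)=1+c^T(x-z),\qquad y=\frac{x-z}{\ell_z(x)}.$$
Then $1/\ell_z(x)=1-c^Ty$. Write $P(x)=\sum_kP_k(x-z)$, with $P_k$ homogeneous of degree $k$. The Charnes-Cooper transform of $f$ is the polynomial
$$\psi(y)=(b^Tz+b_0)^{-p}\sum_kP_k(y)\,(1-c^Ty)^{p-k}.$$
Let $q_0,\dots,q_p$ be its homogeneous components. They depend on $z$, and $q_1(h)=\nabla f(z)^Th$.

**Theorem 8.** *The function $f$ in (10) is pseudoconvex on $C$ if and only if, for every $z\in C$, the function*
$$g_z(x)=q_1(x-z)\log\frac{q_1(x-z)}{\ell_z(x)}+\sum_{k=2}^p\frac{q_k(x-z)}{(k-1)\,\ell_z(x)^{k-1}}$$
*is convex on $C_z$. If $f$ is pseudoconvex, $p\ge2$ and $z\in C$ is a minimum point, then $g_z$ is a convex ratio between a polynomial of degree at most $p$ and $(b^Tx+b_0)^{p-1}$, and*
$$\kappa_p^{-1}\big(f(x)-f(z)\big)\le\frac{g_z(x)}{\ell_z(x)}\le\kappa_p\big(f(x)-f(z)\big),\qquad x\in C.$$

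*Proof.* By (3), $T\psi=q_1\log q_1+\sum_{k\ge2}q_k/(k-1)$. Rule (5) gives $T_zf=g_z$, and the first assertion follows from Theorem 3.

If $z$ is a minimum point, then $q_1=0$ and $g_z$ has the stated form. The sublevel sets of $\psi$ on the image of $C$ are the images of those of $f$, so $\psi-q_0$ is nonnegative and quasiconvex there. Since $g_z(x)/\ell_z(x)=T\psi(y)$, the inequalities follow from Theorem 7 iii). ∎
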